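# Beyond Uniform Relabeling: Tight Rates for Budget-Conditioned Safe Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget-conditioned methods for safe offline reinforcement learning add a safety budget to the state and relabel logged transitions with random budgets. This suggests that data covering the original problem also cover the augmented one. We determine how far that is true under the standard assumptions of coverage and Bellman completeness. *First*, with $n$ transitions, $k$ actions and discount $\gamma>k^{-1/3}$, the greedy policy of a uniformly relabeled least-squares critic has worst-case suboptimality $\tilde\Theta(n^{-\kappa})$ on average over budgets, where $\kappa=\ln(1/\gamma)/\ln(\gamma k)$. For two actions and $\gamma=0.99$, this is about $n^{-1/68}$. *Second*, the best way of extracting a policy from the same critics achieves $\tilde\Theta(n^{-(1+\kappa)/3})$. No other fixed budget distribution of full support improves either exponent. *Finally*, we show that relabeling with pairs of budgets restores the optimal rate $\tilde O(n^{-1/2})$, using only least squares.

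## 1 Introduction

Safe offline reinforcement learning (RL) seeks a policy that earns high reward and respects a cost constraint, using only logged data. Brahmanage and Kumar (2026) reduce this task to unconstrained offline RL in a *budget-adaptive MDP* (BAMDP), whose state includes a real-valued budget. Logged transitions carry no budget, so their algorithm, BCRL, draws one uniformly at random for each transition. It then fits a reward critic by least squares.

The reduction inherits the guarantees of offline RL only if the relabeled data cover the BAMDP. We ask: **if the data cover the original MDP, how many transitions does budget relabeling need, and is there a better way to relabel?**

**Approach overview.** A policy that sees its budget can steer many initial budgets into one short interval. Each step stretches the budget axis by $1/\gamma$, but it can also lay $k$ pieces of that axis on top of each other, one per action. A greedy policy has reason to do this. It spends until a valuable future action is only just affordable, which is where a slightly misplaced threshold in the critic does most harm. Uniform relabeling hardly penalizes such an error. We compute the resulting rates, and then give a loss that controls the error at all budgets together.

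**Related work.** Budgets serve as state variables in several approaches to constrained MDPs (Carrara et al. 2019; Sootla et al. 2022; Hamel-De le Court, Belardinelli, and Goodall 2025). Relabeling is familiar from goal-conditioned RL (Andrychowicz et al. 2017). Our assumptions and regression argument are those of fitted Q-iteration (Munos and Szepesvári 2008; Chen and Jiang 2019), and we use time-dependent policies as in Scherrer and Lesner (2012).

The closest guarantees concern online risk-sensitive RL, which uses a similar augmentation. Model-based methods avoid our difficulty by assuming a realizable class of transition kernels (Zhao et al. 2023). The model-free bound of Wang et al. (2024) assumes $K$ discrete budget levels and pays a factor $\sqrt K$ to pass from original to augmented coverage. Chen et al. (2024) regress distribution functions at adaptively chosen points and obtain bounds in terms of structural dimensions. We know of no earlier tight rate for budget relabeling.

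Our remedy uses classical tools. Dyadic decompositions appear in private counting (Dwork et al. 2010) and conditional density estimation (Tansey, Pichotta, and Scott 2016). Langford and Beygelzimer (2005) use Hadamard codes in learning reductions. The logarithmic growth of triangular truncation is due to Kwapień and Pełczyński (1970).

**Contributions.**

- We find the exact exponent $\kappa$ for uniform relabeling with a greedy policy. Accuracy $\epsilon$ can require about $\epsilon^{-1/\kappa}$ samples, and $1/\kappa$ grows linearly with the horizon.
- We find the exact exponent $(1+\kappa)/3$ for the best use of the same critics. Holding part of the budget in reserve attains it.
- We introduce **paired relabeling**, which attains exponent $1/2$. It pays $\log K$ in place of $\sqrt K$, and no quadratic loss does better in the regression step.
- We give a version whose assumptions concern only the original MDP. It applies to low-rank MDPs with unknown features and needs no model of next states.

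## 2 Preliminaries

### 2.1 Budget-Adaptive MDPs

Consider a constrained MDP $\langle S,A,T,r,c,\gamma,\mu_0,\delta_{\rm init}\rangle$ with rewards in $[0,1]$, nonnegative costs and $\gamma\in(0,1)$. The state space is finite, and its size enters no bound. Each state offers at most $k\ge2$ actions. We write $x=(s,a)$.

Let $V_C^*$ and $Q_C^*$ be the minimal expected discounted costs. The *soft budget-tracking* rule of Brahmanage and Kumar is
$$\delta_0=V_C^*(s_0)+\delta_{\rm init}-\mathbb E_{\mu_0}V_C^*,\qquad \delta'=V_C^*(s')+\frac{\delta-Q_C^*(s,a)}{\gamma},$$
and action $a$ is allowed when $Q_C^*(s,a)\le\delta$.

**Definition 2.1 (Slack and Charge).** The *slack* is $z=\delta-V_C^*(s)$. The *charge* is $\ell(s,a)=Q_C^*(s,a)-V_C^*(s)$.

In these terms $z_0=\delta_{\rm init}-\mathbb E_{\mu_0}V_C^*$, an action is allowed when $\ell(x)\le z$, and
$$z_{t+1}=\frac{z_t-\ell(x_t)}{\gamma}.$$
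Every state has an action of zero charge. We choose the unit of cost so that $\ell\le1-\gamma$. A slack of at least $1$ then stays at least $1$ and allows every action.

A policy, possibly history-dependent, is *admissible* if it takes only allowed actions. It then satisfies $\sum_t\gamma^t\ell(x_t)\le z_0$ on every path. Its expected cost is $\mathbb E_{\mu_0}V_C^*+\mathbb E\sum_t\gamma^t\ell(x_t)\le\delta_{\rm init}$, so it is safe.

Let $J^\pi(z)=(1-\gamma)\,\mathbb E^\pi_z\sum_t\gamma^tr(x_t)$ be the return from initial slack $z\ge0$. Let $J^*(z)$ be its maximum over admissible policies. We measure performance by
$$\operatorname{Gap}(\pi)=\int_0^1\big(J^*(z)-J^\pi(z)\big)\,dz .$$
To isolate the effect of relabeling, we take the cost critic as given.

### 2.2 Fitting a Critic to Relabeled Data

A *curve* is a nondecreasing function $[0,\infty)\to[0,1]$ that is constant on $[1,\infty)$. A *critic* $q$ assigns a curve $q(x,\cdot)$ to each pair. Its argument $u$ is the slack after the action. Define
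$$v_q(s,z)=\max_{a:\,\ell(s,a)\le z}q\Big(s,a,\frac{z-\ell(s,a)}\gamma\Big),$$
$$y_q(x,s',u)=(1-\gamma)r(x)+\gamma v_q(s',u),\qquad \mathcal Bq(x,u)=\mathbb E_{s'\sim T(\cdot\mid x)}\,y_q(x,s',u).$$
All three are curves in their last argument. The operator $\mathcal B$ is a contraction, and the greedy policy $\pi^*$ of its fixed point attains $J^*$.

The dataset $\mathcal D$ has $n$ independent transitions, with $x\sim\mu$ and $s'\sim T(\cdot\mid x)$. The learner has a finite class $\mathcal F$ of critics. We use two standard assumptions.

- **Coverage.** $\Pr^\pi(x_t=x)\le C\mu(x)$ for all $x$, all $t$ and all policies $\pi$ of the *original* MDP.
- **Completeness.** $\mathcal Bq\in\mathcal F$ for all $q\in\mathcal F$.

Starting from any $q_0\in\mathcal F$, the learner performs $M=\lceil\ln n/\ln(1/\gamma)\rceil$ updates
$$q_{i+1}\in\arg\min_{q\in\mathcal F}\sum_{(x,s')\in\mathcal D}\big\|q(x,\cdot)-y_{q_i}(x,s',\cdot)\big\|^2. \tag{1}$$
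The relabeling scheme determines the seminorm. BCRL draws $\delta$ uniformly from $[Q_C^*(x),\delta_{\max}]$, where $\delta_{\max}=\max c/(1-\gamma)$. Equivalently, it draws $u$ uniformly from $[0,(\delta_{\max}-Q_C^*(x))/\gamma]$.

**Definition 2.2 (Sampler).** A *sampler* assigns a distribution $\nu_x$ of slacks to each pair and uses $\|w\|^2=\int w^2\,d\nu_x$ in (1). The distribution may depend on $x,n,r,c$ and $Q_C^*$, but not on $\mathcal D$ or $\mathcal F$. Its support must contain every $u\le1$ that BCRL can draw.

With BCRL's sampler, (1) is the BCRL reward update with an exact maximum in place of the expectile and an exact average over fresh budgets. Our lower bounds hold for every sampler. Our upper bounds use the *uniform sampler* $\nu_x=\mathcal U[0,2]$, which sees the whole curve.

For a failure probability $\rho\le1/2$, put
$$\varepsilon=\sqrt{\frac{C\ln(|\mathcal F|^2/\rho)}{n}} .$$
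Without budgets, fitted Q-iteration has suboptimality $O(\varepsilon)$ for fixed $\gamma$. The order $n^{-1/2}$ is unavoidable even for a two-armed bandit.

## 3 Relabeling with One Budget

In this section $\gamma^3k>1$, which holds for every $k\ge2$ once $\gamma\ge0.8$. Put
$$\lambda=\gamma k,\qquad \kappa=\frac{\ln(1/\gamma)}{\ln\lambda}\in\big(0,\tfrac12\big).$$
Constants in this section and its proofs may depend on $\gamma$ and $k$.

### 3.1 How Policies Concentrate Budgets

**Lemma 3.1 (Folding).** For every admissible $\pi$, every $t\ge0$ and every measurable $\varphi\ge0$,
$$\int_0^\infty\mathbb E_z^\pi\,\varphi(x_t,z_{t+1})\,dz\le C\lambda^{t+1}\,\mathbb E_{x\sim\mu}\int_0^\infty\varphi(x,u)\,du .$$

*Proof.* Set $\varphi=0$ at negative slacks. Number the actions of each state $1,\dots,k$, with repetition if needed. Each of the $k^{t+1}$ sequences of action numbers defines an open-loop policy of the original MDP. The probability of a path $(x_0,\dots,x_t)$ under $\pi$ is at most its probability under a matching open-loop policy, and the latter does not depend on $z$.

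Along a fixed path, $z_{t+1}=\gamma^{-(t+1)}\big(z-\sum_{i\le t}\gamma^i\ell(x_i)\big)$. Integrating over $z$ therefore gives $\gamma^{t+1}\int\varphi(x_t,u)\,du$. Apply coverage to each open-loop policy and sum. ∎

### 3.2 Holding Budget in Reserve

A natural defense against a misplaced threshold is to plan with slightly less slack than is available.

**Definition 3.2 (Reserve Policy).** Given $h_0,\dots,h_{M-1}\ge0$, set $m_M=0$ and $m_t=\gamma(h_t+m_{t+1})$. At time $t<M$, the *reserve policy* takes an action attaining $v_{q_{M-t}}(s_t,z_t-m_t)$. From time $M$ on, or throughout if $z_0<m_0$, it takes zero-charge actions. The *greedy policy* is the case $h\equiv0$.

If $z_t\ge m_t$, the chosen action has charge at most $z_t-m_t$. Hence $z_{t+1}\ge h_t+m_{t+1}$, and the policy is well defined and admissible.

### 3.3 The Exact Exponents

**Theorem 3.3 (Upper Bounds for Uniform Relabeling).** Assume coverage and completeness, and use the uniform sampler. With probability at least $1-\rho$:

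1. The greedy policy has $\operatorname{Gap}=O(\varepsilon^{2\kappa})$.
2. A reserve policy, with $h_t$ depending only on $t,\varepsilon,\gamma,k$, has $\operatorname{Gap}=O(\varepsilon^{2(1+\kappa)/3})$.

**Theorem 3.4 (Matching Lower Bounds for Every Sampler).** Fix any sampler. For all large $n$, there are instances satisfying coverage and completeness, with $C=O(\log n)$ and $\ln|\mathcal F|=O(\log n)$, that have the following properties.

1. On one instance, the greedy policy has $\operatorname{Gap}=\Omega(n^{-\kappa})$ with probability at least $1/6$.
2. There are two instances, differing only in $T$, such that every rule turning $q_0,\dots,q_M$ into an admissible policy has $\mathbb E\operatorname{Gap}=\Omega(n^{-(1+\kappa)/3})$ on one of them. The rule may be randomized, and may use everything except $T$ and the next states in $\mathcal D$.

The proofs are in Appendices A.2 and A.3. The bounds match up to logarithmic factors. The second lower bound covers advantage-weighted regression on these critics, since that method needs no next states.

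The condition $\gamma^3k>1$ is the exact threshold. When it fails, the proof of Theorem 3.3 gives the greedy policy a gap of $O(\varepsilon\log n)$.

## 4 Safe Offline RL with Paired Budgets

Changing the distribution of a single budget does not help. We instead compare the temporal-difference errors of one transition at two budgets. A misplaced jump is then visible to a pair that straddles it.

**Definition 4.1 (Paired Loss).** Let $K=2^L$. For a function $w$, write $w[j]=w(j/K)$ for $1\le j\le K$, and set $w[0]=0$. Define
$$\|w\|_{\rm pair}^2=\frac1{2(L+1)}\sum_{l=0}^{L}\ \sum_{p=0}^{2^{L-l}-1}\Big(w[(p+1)2^l]-w[p2^l]\Big)^2 .$$

**Lemma 4.2 (Small Diameter, Uniform Control).** Any two curves are at paired distance at most $1$. Every function $w$ satisfies
$$\max_j w[j]^2\le2(L+1)^2\|w\|_{\rm pair}^2.$$

*Proof.* At each level $l$, the increments of a curve are nonnegative and sum to at most $1$. Two such vectors have squared Euclidean distance at most $2$, which gives the first claim. By the binary expansion of $j$, the value $w[j]$ is a sum of at most $L+1$ distinct increments. Cauchy–Schwarz gives the second claim. ∎

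> **Algorithm 1: Paired relabeling**
>
> **Inputs:** data $\mathcal D$, charges $\ell$, class $\mathcal F$, grid size $K=2^L$.
>
> 1. Run the $M$ updates (1) with the paired loss.
> 2. Return the reserve policy with $h_t=1/K$ for all $t$.

Each update is a least-squares fit with $2K-1$ terms per transition. The initial reserve satisfies $m_0\le1/(K(1-\gamma))$.

**Theorem 4.3 (Optimal Rate with Paired Budgets).** Assume coverage and completeness, with any $\gamma$ and $k$. With probability at least $1-\rho$, the output $\hat\pi$ of Algorithm 1 satisfies, for all $z\ge2m_0$ simultaneously,
$$J^{\hat\pi}(z)\ge J^*(z-2m_0)-\frac{10(L+1)\,\varepsilon}{1-\gamma}-\frac2n .$$
For $\sqrt n\le K<2\sqrt n$, this gives $\operatorname{Gap}(\hat\pi)=O\big(\varepsilon\log n/(1-\gamma)\big)$ with an absolute constant.

**Optimality of the loss.** The regression step loses a factor of order $\log K$. Every quadratic loss must do so, even with one state–action pair and two candidates.

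**Theorem 4.4 (The Logarithm Is Necessary).** Fix any inner-product norm on $\mathbb R^K$. For all large $n$, there are a random nondecreasing vector $y\in[0,1]^K$ with mean $F$, and a nondecreasing $G\in[0,1]^K$, such that
$$\|F-G\|_\infty\ge\frac{\ln K-1}{160\sqrt n},$$
and least squares on $n$ samples of $y$ prefers $G$ to $F$ with probability at least $1/4$.

**Assumptions on the original MDP only.** Completeness is a condition on the BAMDP. It can be replaced by the ability to perform scalar regression in the original MDP.

**Theorem 4.5 (Reduction to Scalar Regression).** Assume coverage, and let $n'=\lfloor n/M\rfloor$. Suppose that for every label $Y=\theta r(x)+\psi(s')$ with $|Y|\le1$, a regression routine estimates $\mathbb E[Y\mid x]$ from $n'$ transitions with expected squared error at most $\varepsilon_0^2$ under $\mu$. Then fewer than $2KM$ calls yield an admissible policy such that, for every $z\ge2m_0$,
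$$\mathbb E\,J^{\hat\pi}(z)\ge J^*(z-2m_0)-\frac{2(L+1)\sqrt C\,\varepsilon_0}{1-\gamma}-\frac2n .$$

For example, let $T(s'\mid x)$ and $r(x)$ be linear in an unknown feature vector $\phi(x)\in\mathbb R^d$, with $\phi$ in a finite class $\Phi$. Truncated least squares with the true features has expected squared error $O(d\ln n'/n')$. Choosing among the $|\Phi|$ fits on held-out data multiplies this by a constant and adds $O((1+\ln|\Phi|)/n')$ (Györfi et al. 2002, Theorems 11.3 and 7.1). With $K\asymp\sqrt n$, we obtain
$$\mathbb E\operatorname{Gap}(\hat\pi)=\tilde O\Bigg(\sqrt{\frac{C(d+\ln|\Phi|)}{(1-\gamma)^3\,n}}\Bigg).$$
No smoothness in the budget is needed. Theorems 4.3–4.5 are proved in Appendix A.4.

## 5 Conclusion

Uniform relabeling can turn a well-covered offline problem into one that is learned at rate $n^{-\kappa}$, with $\kappa$ of order $1-\gamma$. A reserve improves this to $n^{-(1+\kappa)/3}$, and no other use of the same critics does better. Paired relabeling recovers $n^{-1/2}$ up to logarithms, while preserving safety and avoiding min–max training.

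These are worst-case results for finite action sets, exact maximization and a given cost critic. They compare with the optimum of the BAMDP, which can be below that of the constrained MDP. We have run no experiments and make no claim about how often folding occurs on benchmarks.

## Appendix A: Theoretical Results

### A.1 Regression and Error Propagation

**Lemma A.1 (Regression).** Assume completeness, and use the uniform sampler or the paired loss. With probability at least $1-\rho$, every $i<M$ satisfies
$$C\,\mathbb E_\mu\|q_{i+1}(x,\cdot)-\mathcal Bq_i(x,\cdot)\|^2\le12\varepsilon^2 .$$

*Proof.* In either seminorm, any two curves are at distance at most $1$. Fix $q,q'\in\mathcal F$ and put
$$W=\|q'-y_q\|^2-\|\mathcal Bq-y_q\|^2,\qquad D=\mathbb E_\mu\|q'-\mathcal Bq\|^2.$$
Then $\mathbb EW=D$, $|W|\le1$ and $\mathbb EW^2\le4D$. Let $\iota=\ln(|\mathcal F|^2/\rho)$. By Bernstein's inequality and a union bound, with probability at least $1-\rho$ the sample mean of $W$ is at least
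$$D-\sqrt{8D\iota/n}-\frac{4\iota}{3n}\ge\frac D2-\frac{6\iota}n$$
for all pairs $(q,q')$. For $(q_i,q_{i+1})$ the sample mean is at most $0$, because $\mathcal Bq_i\in\mathcal F$. Hence $D\le12\iota/n$. ∎

Write $q^t=q_{M-t}$ and $\bar q^t=\mathcal Bq^{t+1}$. For $t<M$, define
$$e_t(x,u)=\max\big\{0,\ q^t(x,u)-\bar q^t(x,u+h_t),\ \bar q^t(x,u)-q^t(x,u+h_t)\big\}.$$

**Lemma A.2 (Propagation).** Let $\hat\pi$ be a reserve policy built from any critics $q_0,\dots,q_M$. For $z\ge2m_0$,
$$J^*(z-2m_0)-J^{\hat\pi}(z)\le\frac2n+\sum_{t<M}\gamma^t\Big(\mathbb E_z^{\hat\pi}e_t(x_t,z_{t+1}-m_{t+1}-h_t)+\mathbb E_{z-2m_0}^{\pi^*}e_t(x_t,z_{t+1}+m_{t+1})\Big).$$
Moreover, if $2m_0\le1$,
$$\operatorname{Gap}(\hat\pi)\le2m_0+\int_{2m_0}^1\big(J^*(z-2m_0)-J^{\hat\pi}(z)\big)\,dz. \tag{2}$$

*Proof.* **The learned policy.** Along $\hat\pi$, put $u_t=(z_t-m_t-\ell(x_t))/\gamma=z_{t+1}-m_{t+1}-h_t\ge0$. Then
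$$v_{q^t}(s_t,z_t-m_t)=q^t(x_t,u_t)\le\bar q^t(x_t,z_{t+1}-m_{t+1})+e_t(x_t,u_t).$$
Expand $\bar q^t=\mathcal Bq^{t+1}$, multiply by $\gamma^t$, take expectations and sum. The result is
$$\mathbb E\,v_{q^0}(s_0,z-m_0)\le J^{\hat\pi}(z)+\gamma^M+\sum_{t<M}\gamma^t\,\mathbb E\,e_t(x_t,u_t).$$

**The optimal policy.** Run $\pi^*$ from slack $z-2m_0$. Its action at time $t$ is also allowed at slack $z_t+m_t$. With $u_t=z_{t+1}+m_{t+1}$,
$$v_{q^t}(s_t,z_t+m_t)\ge q^t(x_t,u_t+h_t)\ge\bar q^t(x_t,u_t)-e_t(x_t,u_t).$$
Summing in the same way gives
$$\mathbb E\,v_{q^0}(s_0,z-m_0)\ge J^*(z-2m_0)-\gamma^M-\sum_{t<M}\gamma^t\,\mathbb E\,e_t(x_t,u_t).$$

Combine the two bounds and use $\gamma^M\le1/n$. Inequality (2) follows by shifting the integral of $J^*$, since all returns lie in $[0,1]$. ∎

### A.2 Proof of Theorem 3.3

Let $\alpha=5\varepsilon$. We may assume $\alpha\le1$. Put $d_t=q^t-\bar q^t$. On the event of Lemma A.1,
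$$C\,\mathbb E_\mu\int_0^2d_t(x,u)^2\,du\le\alpha^2 .$$
Let $B_t$ be the larger of the two expectations of $e_t$ in Lemma A.2, after integration over $z\in[2m_0,1]$. If that interval is empty, let $B_t=0$. Then $B_t\le1$ and
$$\operatorname{Gap}(\hat\pi)\le2m_0+\frac2n+2\sum_{t<M}\gamma^tB_t.$$
The term $2/n=O(\varepsilon^2)$ is negligible.

**Steps with $h_t=0$.** Curves are constant beyond $1$, so
$$e_t(x,u)^2\le d_t(x,u)^2\,\mathbf 1\{u\le1\}+\int_1^2d_t(x,w)^2\,dw .$$
The argument of $e_t$ is $z_{t+1}$ plus a constant. Apply Lemma 3.1 to the first term and coverage to the second. Cauchy–Schwarz gives $B_t\le\alpha\lambda^{(t+1)/2}$.

**Steps with $h_t=h\in(0,1]$.** By monotonicity of both curves, $|d_t(x,\cdot)|\ge e_t(x,u)$ throughout $[u,u+h]$. Also, $e_t(x,\cdot)$ is constant on $[1,\infty)$. Hence $h\sup_ue_t(x,u)^2\le\int_0^2d_t(x,w)^2\,dw$, and coverage gives $B_t\le\alpha/\sqrt h$.

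**Summation.** For $h\in(0,1]$, let $\tau=\tau(h)$ be the least $t\ge0$ with $\lambda^{t+1}\ge1/h$. Since $\gamma=\lambda^{-\kappa}$ and $\gamma\sqrt\lambda>1$,
$$\sum_{t\ge\tau}\gamma^t=O(h^\kappa),\qquad\sum_{t<\tau}\gamma^t\lambda^{(t+1)/2}=O(h^{\kappa-1/2}).$$

For the greedy policy, split the sum at $\tau(\alpha^2)$ and use $B_t\le1$ from there on. Both parts are $O(\alpha^{2\kappa})$.

For the reserve policy, let $h=\alpha^{2/3}$. Take $h_t=0$ for $t<\tau(h)$ and $h_t=h$ otherwise. Then $m_0=O(h^{1+\kappa})$, and both parts of the sum are $O(\alpha h^{\kappa-1/2})=O(h^{1+\kappa})$. ∎

When $\gamma^3k\le1$, the same argument gives $B_t\le\alpha\max(1,\lambda)^{(t+1)/2}$ for the greedy policy. Each of the $M$ terms $\gamma^tB_t$ is then $O(\alpha)$.

### A.3 Proof of Theorem 3.4

We use one fact about coins. If $\xi+\frac12$ is the mean of $n_1$ fair bits and $12\le n_1\le n$, then
$$\Pr(\xi\ge\theta)\ge\tfrac14,\qquad\text{where }\theta=\frac1{10\sqrt n}. \tag{3}$$
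Indeed, at most $\sqrt{n_1}/5+1$ values of the sum give $|\xi|<\theta$, and each has probability at most $1/\sqrt{n_1}$. So $\Pr(|\xi|<\theta)\le1/2$, and (3) follows by symmetry.

**1. Construction.** Put $b=1-\gamma$. For an integer $H$, let
$$\Gamma=\gamma^{H+1},\qquad\eta=\frac b{\gamma\lambda^H},\qquad N=\Big\lfloor\frac{\gamma\lambda^H}8\Big\rfloor .$$
Thus $\Gamma\eta=bk^{-H}$ and $N\eta\le b/8$. Set $\Delta=1$ for Part 1 and $\Delta=4\eta$ for Part 2. Take the least $H$ with
$$N>400^2\Delta^2n. \tag{4}$$
Then $\lambda^H=\Theta(n)$ in Part 1 and $\lambda^H=\Theta(n^{1/3})$ in Part 2. For large $n$ we have $\eta\le1/4$ and, because $\kappa<1/2$, also $M\ge H+1$.

The process starts at $o_0$ and has four kinds of states.

- *Chain states* $o_0,\dots,o_{H-1}$. At $o_t$, action $a\in\{0,\dots,k-1\}$ leads to $o_{t+1}$. Its cost and reward both equal $ba/(k\lambda^t)$.
- A *gate* $o_H$. Its only action has zero cost and reward, and leads to a random shop.
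- *Shops* $w_{p,\omega}$, for $0\le p\le N$ and $\omega\in\{0,1\}$. Skipping costs $0$ and earns $\omega/2$. Buying costs $p\eta$ and earns $(\omega+1)/2$. Both actions lead to the sink.
- An absorbing *sink*, with zero reward and two actions of costs $0$ and $b$.

Every state has a free action. So $V_C^*=0$, $Q_C^*=\ell=c\le b$ and $\delta_{\max}=1$, whatever the transition law at the gate. The sampler is therefore already determined, and each $\nu_x$ has support containing $[0,1]$.

Let $\nu$ be its distribution at the gate. Choose $0\le j<N$ so that $I=[j\eta,(j+1)\eta)$ has $\nu(I)\le1/N$. For $\beta\in\{0,\Delta\}$, define the instance $\mathcal M_\beta$ as follows. The gate draws a fair bit $\omega$. Independently, it takes $p=j+1$ with probability $\beta$ and $p=j$ otherwise.

Let $\mu$ be uniform on the pairs of the chain, the gate, the sink and the four shops with $p\in\{j,j+1\}$. Coverage holds with $C=Hk+11$.

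**2. The critic class.** With $\sigma=\gamma b/2$, define three curves:
$$F_0(u)=\sigma\big(\tfrac12+\mathbf 1\{u\ge j\eta\}\big),\qquad F_\Delta=F_0-\sigma\Delta\mathbf 1_I,\qquad G=F_0+\sigma\theta .$$
For each such curve $P$, let $Q_P$ be the critic that equals $b\,r(x)$ at the shops and the sink, equals $P$ at the gate, and satisfies $Q_P=\mathcal BQ_P$ on the chain.

Let $\mathcal F$ consist of all critics that agree, at each state separately, with one of these three. Then $|\mathcal F|\le3^{H+1}$. In $\mathcal M_\beta$, the backup of any member equals $F_\beta$ at the gate and is unchanged at the shops and the sink. If the member agrees with $Q_P$ at $o_{t+1}$, its backup agrees with $Q_P$ at $o_t$. So completeness holds in both instances.

**3. What least squares returns.** Couple the two datasets so that they differ only in the values of $p$ drawn at the gate. Let $\xi+\frac12$ be the mean of the observed gate bits. In either dataset, let $\hat\beta$ be the fraction of gate transitions with $p=j+1$.

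Let $\mathcal E$ be the event that every chain pair is observed, the gate is observed at least $12$ times, $\xi\ge\theta$, and $\hat\beta\le20\Delta$ in both datasets. By (3) and Markov's inequality,
$$\Pr(\mathcal E)\ge\tfrac14-\tfrac1{20}-o(1)\ge\tfrac16.$$

The minimization (1) separates over states. In every round, the mean target at the gate is $\bar y=F_0+\sigma(\xi-\hat\beta\mathbf 1_I)$. By (4), $20\Delta\sqrt{\nu(I)}<\theta/2$. So on $\mathcal E$, the triangle inequality in $L^2(\nu)$ gives
$$\|\bar y-G\|<\sigma(\xi-\theta/2)<\min\{\|\bar y-F_0\|,\ \|\bar y-F_\Delta\|\}.$$
Every round therefore selects $G$ at the gate.

At a chain state, the exact backup has zero loss. It is the only such candidate: all candidate curves are right-continuous step functions with jumps below $1$, and the sampler's support contains $[0,1]$.

Consequently, on $\mathcal E$ the whole sequence $q_0,\dots,q_M$ is the same in both instances. Also, $q_i$ agrees with $Q_G$ at $o_t$ whenever $i\ge H-t+1$.

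**4. Returns.** Fix $z\in[b/2,b)$ and put $\zeta=\lfloor z/(\Gamma\eta)\rfloor$, so that $N\le\zeta<k^H$. Read the chain actions as the base-$k$ digits of an integer $i$. Their total discounted cost and reward both equal $i\Gamma\eta$. The allowed choices are exactly $0\le i\le\zeta$, and buying is then allowed exactly when $i+p\le\zeta$.

The return in $\mathcal M_\beta$ is thus at most $b\Gamma\big(\frac14+R_\beta(i)\big)$, where
$$R_\beta(i)=i\eta+\frac{1-\beta}2\mathbf 1\{i\le\zeta-j\}+\frac\beta2\mathbf 1\{i\le\zeta-j-1\}.$$
Equality holds if the policy buys whenever it may.

**5. Part 1.** On $\mathcal E$, the greedy policy follows $Q_G$ along the chain, because $M\ge H+1$. Since $G-F_0$ is constant, it maximizes $R_0$. The unique maximizer is $i=\zeta-j$, as $j\eta\le1/8$. In $\mathcal M_1$, however,
$$R_1(\zeta-j-1)-R_1(\zeta-j)=\tfrac12-\eta\ge\tfrac14 .$$
Integrating over $z\in[b/2,b)$ gives $\operatorname{Gap}\ge b^2\Gamma/8$. This is $\Omega(n^{-\kappa})$, since $\gamma^H=(\lambda^H)^{-\kappa}$.

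**6. Part 2.** Under $R_0$, every $i<\zeta-j$ loses at least $\eta$ against $\zeta-j$. Under $R_{4\eta}$, the choice $i=\zeta-j$ loses $\eta$ against $\zeta-j-1$, and every larger $i$ loses at least $3/8\ge\eta$.

On $\mathcal E$, the extraction rule has the same input in both instances, so $i$ has the same law in both. The two expected gaps therefore sum to at least
$$\frac16\cdot\frac b2\cdot b\Gamma\eta=\Omega\big((\lambda^H)^{-1-\kappa}\big)=\Omega\big(n^{-(1+\kappa)/3}\big).\qquad∎$$

### A.4 Paired Budgets

**Proof of Theorem 4.3.** For $u\le1$, the interval $[u,u+1/K]$ contains a point $j/K$ with $1\le j\le K$. Curves are monotone and constant beyond $1$. Hence, with $h_t=1/K$,
$$\sup_ue_t(x,u)\le\max_{1\le j\le K}\big|q^t(x,j/K)-\bar q^t(x,j/K)\big|. \tag{5}$$
The right side does not involve the slack, so coverage of the original MDP applies to it directly. By Cauchy–Schwarz and Lemmas 4.2 and A.1, each expectation in Lemma A.2 is at most $\sqrt{24}\,(L+1)\varepsilon$. Summing over $t$ gives the first claim, and (2) gives the second. ∎

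**Proof of Theorem 4.4.** Let $a_i$ represent the $i$th coordinate, so that $\langle a_i,w\rangle=w_i$. Let $b_j$ be the vector with coordinates $\mathbf 1\{i\ge j\}$. Let $a$ and $b$ be longest vectors among the $a_i$ and the $b_j$, respectively.

Hilbert's inequality states that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has operator norm at most $\pi$. Apply it to each coordinate in an orthonormal basis, and then use Cauchy–Schwarz. This gives
$$K(\ln K-1)\le\sum_{d=1}^{K-1}\frac{K-d}d=\sum_{i\ne j}\frac{\langle a_i,b_j\rangle}{i-j}\le\pi K\|a\|\|b\| .$$

Put $w=a/\|a\|+b/\|b\|$, so $\|w\|\le2$. Since $\langle a,b\rangle\ge0$, we have $\langle w,b\rangle\ge\|b\|$ and $\|w\|_\infty\ge\langle a,w\rangle\ge\|a\|$.

Fix a strictly increasing $y_0\in(0,\frac12)^K$, and let $y=y_0+\omega b/2$ for a fair bit $\omega$. Put $F=\mathbb Ey$ and $G=F+tw$, with $t=\|b\|/(50\sqrt n)$. For large $n$, the vector $G$ is nondecreasing and lies in $[0,1]^K$.

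The sample mean is $F+\xi b/2$, with $\xi$ as in (3). Least squares prefers $G$ when $t\|w\|^2<\xi\langle w,b\rangle$. This holds whenever $\xi\ge1/(10\sqrt n)$, which has probability at least $1/4$. Finally,
$$\|F-G\|_\infty\ge\frac{\|a\|\|b\|}{50\sqrt n}\ge\frac{\ln K-1}{160\sqrt n}.\qquad∎$$

**Proof of Theorem 4.5.** Start from $q_0=0$ and use $n'$ fresh transitions in each round. Fix a round $i$ and condition on the earlier ones.

At level $l$, let $Z\in\mathbb R^D$, with $D=2^{L-l}$, be the vector of increments of the target $y_{q_i}(x,s',\cdot)$ from Definition 4.1. Let $U$ be a Hadamard matrix of order $D$, so that its entries are $\pm1$ and $U^\top U=DI$. The increments are nonnegative and sum to at most $1$. Each coordinate of $UZ$ therefore has absolute value at most $1$, and has the form $\pm(1-\gamma)r(x)+\psi(s')$.

Regress each coordinate of $UZ$ on $x$, and multiply the estimates by $U^{-1}$. Since $\|U^{-1}w\|_2^2=\|w\|_2^2/D$, this estimates $\mathbb E[Z\mid x]$ with expected squared Euclidean error at most $\varepsilon_0^2$. All levels together take $2K-1$ calls.

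Estimate $\mathcal Bq_i(x,j/K)$ by adding the estimated increments given by the binary expansion of $j$. Take running maxima over $j$ and clip to $[0,1]$. Neither operation increases the largest error, because the true values are nondecreasing and lie in $[0,1]$. Extend the result to a curve $q_{i+1}(x,\cdot)$. Cauchy–Schwarz gives
$$\mathbb E\,\mathbb E_\mu\max_j\big|q_{i+1}(x,j/K)-\mathcal Bq_i(x,j/K)\big|^2\le(L+1)^2\varepsilon_0^2 .$$

Return the reserve policy with $h_t=1/K$. By (5) and coverage, each error term in Lemma A.2 has expectation at most $(L+1)\sqrt C\,\varepsilon_0$. Summing over $t$ proves the theorem. ∎
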